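\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks[2]

\begin{document}

\title{Exact Limits of Digital Twin Calibration under the Bisimulation Metric: Approximation Thresholds and Deployment Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tao, Xu, and You showed that a policy that is optimal in a digital twin (DT) has real-world regret at most $2D/(1-\gamma)$. Here $\gamma$ is the discount factor and $D$ is the largest DT bisimulation metric (DT-BSM) between a state and its own copy. This suggests calibrating a DT by minimizing $D$. We determine how much of the guarantee survives when calibration must run in polynomial time. Let $D^*$ be the least value of $D$ over a polytope of candidate twins, and let $\kappa=(1+\gamma)/(1-\gamma)$. A linear program finds a twin with $D\le\kappa D^*$. For every fixed rational $\gamma$, any smaller factor is NP-hard, even with one action, a deterministic real system, and only support constraints on the twin. The loss also affects deployment. Unless $\mathrm{P}=\mathrm{NP}$, the optimal regret guarantee is exactly $2\kappa D^*/(1-\gamma)$, which is quadratic in the horizon. It drops to exactly $2\kappa D^*$ when state-action pairs share no parameters, and to $2D^*/(1-\gamma)$ when the number of parameters is bounded. Finally, the worst ratio of a local minimum of $D$ to $D^*$ is exactly $(1+\gamma)/(1-3\gamma)$ for $\gamma<1/3$, and is unbounded otherwise.
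\end{abstract}

\begin{IEEEkeywords}
Digital twin, Markov decision process (MDP), bisimulation metric, model calibration, hardness of approximation.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{digital} twin (DT) allows a control policy for a wireless network to be trained without disturbing the network. The twin usually comes from a restricted family of simulators. Its designer can tune rates and rewards, but some transitions cannot be represented, and one parameter may govern many states. Calibration is the task of selecting a good member of this family.

Tao, Xu, and You \cite{tao} introduced the DT bisimulation metric (DT-BSM) to measure the quality of a twin. They bound the regret of a transferred policy by a DT-BSM term plus a training term. From this additive form they conclude, in their Section~III, that one can improve the twin by optimizing the DT-BSM and train the policy separately. They analyze the cost of evaluating the metric, but not the cost of optimizing it.

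This leaves a basic question. If the family contains a twin with a small DT-BSM, can we find a comparably good twin, or at least one whose optimal policy performs comparably well? We answer both parts with exact constants. Our contributions are the following.

\begin{itemize}
\item We prove that the polynomial-time approximation threshold for minimizing the DT-BSM is $(1+\gamma)/(1-\gamma)$. The lower bound holds even when each transition distribution can be chosen freely on its own set of allowed successors.
\item We determine the best regret guarantee of any polynomial-time calibration method, whatever objective it uses. With shared parameters, the bound of \cite{tao} for the best twin is missed by the factor $(1+\gamma)/(1-\gamma)$. Without them it is missed only by the factor $1+\gamma$. With boundedly many parameters it can be approached arbitrarily closely.
\item We prove a sharp inequality for the nonconvexity of the DT-BSM. It shows that local minima have a finite approximation guarantee if and only if $\gamma<1/3$.
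\end{itemize}

\subsection{Related Works}
The bisimulation metric (BSM) of an MDP is due to Ferns \textit{et al.} \cite{ferns04}. Its version for two MDPs is developed in \cite{tao,gbsm}. Bounding such a metric by a one-step error divided by $1-\gamma$ is a standard argument \cite{ferns11,tao,gbsm}. Our linear program rests on a two-sided form of that argument. The new point is that no efficient method does better.

The closest hardness results concern labelled Markov chains. Bacci \textit{et al.} \cite{bacci} proved NP-hardness of finding the nearest chain with a given number of states. Kiefer and Tang studied memoryless strategies that minimize the distance between two designated states. Attaining distance zero is NP-complete \cite{kt20}, and the threshold problem is $\exists\mathbb{R}$-complete \cite{kt24}. The latter proof encodes a polynomial in the distance, as does our Lemma~\ref{lem:tied}. These results give no approximation threshold for the objective of \cite{tao}, which compares \emph{every} state with its own copy. For that objective, attaining zero turns out to be easy. Calo \textit{et al.} \cite{calo} recently fitted parametric chains by gradient descent on a bisimulation metric, and noted that global optimality is not guaranteed.

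Our algorithm for unshared parameters follows the principle of fitting a model to values \cite{farahmand,grimm} and uses interval backups as in \cite{givan}. The distinction between rectangular and nonrectangular families comes from robust MDPs \cite{wiesemann}. All our reductions start from a theorem of Guruswami and Lee \cite{gl}. To our knowledge, the calibration thresholds proved here are new.

\subsection{Outline}
Section~\ref{sec:prob} defines the problem, and Section~\ref{sec:main} states the results. Section~\ref{sec:prop} studies the DT-BSM as a function of the twin. Algorithms follow in Section~\ref{sec:up} and matching lower bounds in Section~\ref{sec:low}. Section~\ref{sec:con} concludes.

\section{Problem Description}\label{sec:prob}
The real network is a finite MDP $\langle\mathcal S,\mathcal A,\PP,R,\gamma\rangle$ with rational data. The discount factor $\gamma\in(0,1)$ is a fixed rational number. All norms are maximum norms, policies are stationary, $[q]=\{1,\dots,q\}$, and
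\begin{equation}
\kappa=\frac{1+\gamma}{1-\gamma}=1+\frac{2\gamma}{1-\gamma}.
\end{equation}

\begin{defi}
A \emph{DT family} consists of a nonempty bounded polytope $\Theta\subset\mathbb R^m$, given by rational inequalities, and a rational affine map from $\theta\in\Theta$ to MDPs $\langle\mathcal S,\mathcal A,\PP_\theta,R_\theta,\gamma\rangle$.

The family is \emph{rectangular} if $\Theta=\prod_{s,a}\Theta_{s,a}$ and the reward and transition distribution at $(s,a)$ depend only on the factor $\Theta_{s,a}$. A \emph{support family} is the special case in which $R_\theta=R$ and each $\PP_\theta(\cdot|s,a)$ ranges over all distributions on a given set of allowed successors.
\end{defi}

For example, the transition probabilities of a queueing model, uniformized at a fixed rate, are affine in its arrival and service rates. This family is generally not rectangular, since many states share each rate.

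Let $W_1(P,P';d)$ be the least expected value of $d$ over couplings of $P$ and $P'$. The DT-BSM $\bar d_\theta$ of \cite{tao} is the fixed point of
\begin{align}\label{eq:F}
F_\theta(d)(x,y)=\max_a\Big\{&|R(x,a)-R_\theta(y,a)|\notag\\
&+\gamma W_1\big(\PP(\cdot|x,a),\PP_\theta(\cdot|y,a);d\big)\Big\}.
\end{align}
The calibration objective and its optimum are
\begin{equation}
D(\theta)=\max_s\bar d_\theta(s,s),\qquad D^*=\min_{\theta\in\Theta}D(\theta).
\end{equation}
The map $F_\theta$ is a $\gamma$-contraction that depends continuously on $\theta$. Hence $D$ is continuous and has a minimizer $\theta^*$.

Write $V^*,Q^*$ for the optimal value functions of the real MDP, $V^\pi$ for the real value of a policy $\pi$, and $V_\theta^*,Q_\theta^*$ for the optimal value functions of the twin. To isolate the effect of calibration, we assume perfect training and set
\begin{equation}
\Reg(\theta)=\max\big\{\|V^*-V^\pi\|:\pi\text{ optimal in twin }\theta\big\}.
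\end{equation}
Theorem~1 of \cite{tao} gives
\begin{equation}\label{eq:tao}
\Reg(\theta)\le\frac{2D(\theta)}{1-\gamma}.
\end{equation}

A \emph{calibration algorithm} receives the real MDP and the family, and returns some $\theta\in\Theta$. It has \emph{metric factor} $C$ if always $D(\theta)\le CD^*$. It has \emph{regret factor} $C$ if always $\Reg(\theta)\le CD^*$. With unlimited computation, the factors $1$ and $2/(1-\gamma)$ are achievable. Revealing the real MDP exactly, rather than through samples, only strengthens the lower bounds.

\section{Main Results}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $C$ be any entry of Table~\ref{tab}, and fix $\varepsilon>0$. On the corresponding class of families, a polynomial-time calibration algorithm achieves factor $C+\varepsilon$. None achieves factor $C-\varepsilon$ unless $\mathrm P=\mathrm{NP}$.

The lower bound $\kappa$ on the metric factor holds already for support families with one action and a deterministic real MDP.
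\end{theorem}

\begin{table}[h]
\centering
\caption{Exact thresholds for polynomial-time calibration}\label{tab}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lcc}
\toprule
DT family & Metric factor & Regret factor\\
\midrule
Bounded dimension $m$ & $1$ & $\dfrac{2}{1-\gamma}$\\
Rectangular & $\dfrac{1+\gamma}{1-\gamma}$ & $\dfrac{2(1+\gamma)}{1-\gamma}$\\
General & $\dfrac{1+\gamma}{1-\gamma}$ & $\dfrac{2(1+\gamma)}{(1-\gamma)^2}$\\
\bottomrule
\end{tabular}
\end{table}

At $\gamma=0.99$, the three regret factors are $200$, $398$, and $39800$. The last two rows describe different obstacles. In a rectangular family, one can efficiently find a twin whose regret is within a constant of the bound (\ref{eq:tao}) for $\theta^*$, although a twin with a comparable DT-BSM is hard to find. In a general family, the additional horizon factor appears in the regret itself.

The second result concerns local optimization and needs no complexity assumption.

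\begin{theorem}\label{thm:local}
If $\gamma<1/3$, every local minimizer $\theta$ of $D$ on a DT family satisfies
\begin{equation}
D(\theta)\le\frac{1+\gamma}{1-3\gamma}D^*,
\end{equation}
and this constant is optimal. If $\gamma\ge1/3$, no finite constant is valid. If $\gamma>1/3$, there is a family with four states, one action, and one parameter that has $D^*=0$ and a strict local minimum of value $1$.
\end{theorem}

\section{The DT-BSM as a Calibration Objective}\label{sec:prop}
\subsection{Basic Properties}
Let $b$ be the BSM of the real MDP, that is, its DT-BSM with itself. The following standard facts are proved in the Appendix.

\begin{lemma}\label{lem:basic}
For every $\theta\in\Theta$, the following hold.
\begin{enumerate}
\item[(i)] If $F_\theta(d)\le d+c$ for a constant $c$, then $\bar d_\theta\le d+c/(1-\gamma)$.
\item[(ii)] $\|\bar d_\theta-b\|\le D(\theta)$.
\item[(iii)] $\|Q_\theta^*-Q^*\|\le D(\theta)$ and $\Reg(\theta)\le\frac{2}{1-\gamma}\|Q_\theta^*-Q^*\|$.
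\item[(iv)] The metric $b$, and $\bar d_\theta$ for rational $\theta$, can be computed exactly in polynomial time.
\end{enumerate}
\end{lemma}

In all our examples the real MDP is deterministic, so the coupling in (\ref{eq:F}) is unique. Unrolling the recursion then expresses $\bar d_\theta(s,s)$ through
\begin{equation}\label{eq:path}
\sum_{n\ge0}\gamma^n\big|R(X_n,a_n)-R_\theta(Y_n,a_n)\big|,
\end{equation}
where $X$ and $Y$ are the real and twin trajectories from $s$. With one action, $\bar d_\theta(s,s)$ is the expectation of (\ref{eq:path}). With a deterministic twin, it is the supremum of (\ref{eq:path}) over action sequences.

\subsection{A Sharp Bound on Nonconvexity}
\begin{lemma}\label{lem:conv}
Let $\theta_0,\theta_1\in\Theta$, $D_i=D(\theta_i)$, and $\theta_t=(1-t)\theta_0+t\theta_1$ for $t\in[0,1]$. Then
\begin{align}\label{eq:conv}
D(\theta_t)\le\ &(1-t)D_0+tD_1\notag\\
&+(\kappa-1)\,t(1-t)(D_0+D_1).
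\end{align}
For any rational $D_0,D_1\ge0$, a family with four states and one action attains equality for all $t$.
\end{lemma}
\begin{proof}
Put $d_i=\bar d_{\theta_i}$, $d=(1-t)d_0+td_1$, and $\Delta=\|d_0-d_1\|$. Lemma~\ref{lem:basic}(ii) gives $\Delta\le D_0+D_1$. Moreover,
\begin{align}
F_{\theta_t}(d)&\overset{(a)}{\le}(1-t)F_{\theta_0}(d)+tF_{\theta_1}(d)\notag\\
&\overset{(b)}{\le}(1-t)(d_0+\gamma t\Delta)+t\big(d_1+\gamma(1-t)\Delta\big)\notag\\
&=d+2\gamma t(1-t)\Delta.
\end{align}
Step $(a)$ holds because couplings can be mixed, which makes (\ref{eq:F}) convex in $\theta$ for fixed $d$. Step $(b)$ uses contraction and $F_{\theta_i}(d_i)=d_i$. Lemma~\ref{lem:basic}(i) now yields (\ref{eq:conv}).

For equality, take states $o,s,y,z$ and $\Theta=[0,1]$. In both systems $o$ is absorbing with reward $0$. In the real system, $s,y,z$ have rewards $0,D_0,D_1$ and move to $o$. In twin $t$, their respective rewards are
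\[
(1-t)D_0+tD_1,\quad t(D_0+D_1),\quad (1-t)(D_0+D_1),
\]
and each moves to $y$ with probability $1-t$ and to $z$ with probability $t$.

For $t\in\{0,1\}$, all rewards after the first step vanish in both systems. The first rewards from $s,y,z$ differ by $D_0$ when $t=0$ and by $D_1$ when $t=1$. Thus the endpoints have the required values. For general $t$, start from $s$. All real rewards are zero, and the twin's reward at each time $n\ge1$ is nonnegative with mean $2t(1-t)(D_0+D_1)$. By (\ref{eq:path}), $\bar d_t(s,s)$ equals the right-hand side of (\ref{eq:conv}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The right-hand side of (\ref{eq:conv}) has derivative
\begin{equation}\label{eq:der}
\frac{(1+\gamma)D_1-(1-3\gamma)D_0}{1-\gamma}
\end{equation}
at $t=0$. If $\theta_0$ is a local minimizer and $\theta_1=\theta^*$, this derivative must be nonnegative. That proves the upper bound.

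In the equality example, take $D_0=1>D_1$. Then $D$ is concave, so $D^*=D_1$. The point $t=0$ is a strict local minimizer whenever (\ref{eq:der}) is positive. For $\gamma\le1/3$, let $D_1$ decrease to $(1-3\gamma)/(1+\gamma)$. For $\gamma>1/3$, take $D_1=0$.
\end{proof}

\section{Upper Bounds for Calibration}\label{sec:up}
\subsection{General Families}
We replace the unknown transport cost $\bar d_\theta$ by the fixed cost $b$, and define
\begin{equation}
\rho(\theta)=\max_sF_\theta(b)(s,s),\qquad\rho^*=\min_{\theta\in\Theta}\rho(\theta).
\end{equation}

\begin{lemma}\label{lem:lp}
For every $\theta\in\Theta$,
\begin{equation}\label{eq:sand}
(1-\gamma)D(\theta)\le\rho(\theta)\le(1+\gamma)D(\theta).
\end{equation}
A minimizer of $\rho$ can be found in polynomial time. It has metric factor $\kappa$ and regret factor $2\kappa/(1-\gamma)$.
\end{lemma}
\begin{proof}
We have $D(\theta)=\max_sF_\theta(\bar d_\theta)(s,s)$. Contraction and Lemma~\ref{lem:basic}(ii) give $|D(\theta)-\rho(\theta)|\le\gamma D(\theta)$, which is (\ref{eq:sand}).

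To minimize $\rho$, take as variables $\theta\in\Theta$, a number $u$, and couplings $\lambda^{s,a}$ of $\PP(\cdot|s,a)$ and $\PP_\theta(\cdot|s,a)$. Minimize $u$ subject to
\[
|R(s,a)-R_\theta(s,a)|+\gamma\sum_{x,y}\lambda^{s,a}_{x,y}\,b(x,y)\le u\quad\forall s,a.
\]
This is a linear program of polynomial size. Its solution $\hat\theta$ satisfies
\[
D(\hat\theta)\le\frac{\rho^*}{1-\gamma}\le\frac{\rho(\theta^*)}{1-\gamma}\le\kappa D^*.
\]
The regret bound follows from (\ref{eq:tao}).
\end{proof}

\subsection{Families with Few Parameters}
\begin{lemma}\label{lem:few}
For rational $\varepsilon\in(0,1]$, a twin with $D(\theta)\le(1+\varepsilon)D^*$ can be found in time $(1+8m\kappa^3/\varepsilon)^m$ times a polynomial in the input size.
\end{lemma}
\begin{proof}
Let $K=\{\theta\in\Theta:\rho(\theta)\le\kappa\rho^*\}$. By (\ref{eq:sand}), we have $(1-\gamma)D^*\le\rho^*\le(1+\gamma)D^*$. Applying (\ref{eq:sand}) again shows that $\theta^*\in K$ and that $D\le\kappa^2D^*$ on $K$. Put $t=\varepsilon/(2\kappa^3)$. By Lemma~\ref{lem:conv}, every point of $K'=(1-t)\theta^*+tK\subseteq K$ satisfies
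\[
D\le\big(1+t\kappa^2+t(\kappa-1)(1+\kappa^2)\big)D^*\le(1+\varepsilon)D^*.
\]

It remains to list points of which at least one lies in $K'$. Linear programming gives linear optimization over $K$, its affine hull, and a point $v_0\in K$. Let $k=\dim K$, where the case $k=0$ is immediate. The barycentric spanner algorithm \cite{ak} uses polynomially many linear optimizations to find $v_1,\dots,v_k\in K$ such that every point of $K$ equals $v_0+\sum_ic_i(v_i-v_0)$ with all $|c_i|\le2$.

In these coordinates $K$ contains $[0,1/k]^k$. Therefore $K'$ contains a closed axis-parallel cube of side $t/k$, and hence a point of $(t/k)\mathbb Z^k\cap[-2,2]^k$. We evaluate $D$ at all such grid points that lie in $\Theta$ and return the best one.
\end{proof}

\subsection{Rectangular Families}
For rectangular families, matching action values gives a better regret guarantee than minimizing $\rho$.

\begin{lemma}\label{lem:rect}
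On rectangular families, regret factor $2\kappa+\varepsilon$ is achievable in polynomial time for every fixed $\varepsilon>0$.
\end{lemma}
\begin{proof}
Let $T_\theta$ be the Bellman optimality operator of the twin,
\[
(T_\theta Q)(s,a)=R_\theta(s,a)+\gamma\sum_y\PP_\theta(y|s,a)\max_{a'}Q(y,a').
\]
The set $I_{s,a}(Q)=\{(T_\theta Q)(s,a):\theta\in\Theta\}$ is an interval. Start from $Q_0=Q^*$, and let $Q_{n+1}(s,a)$ be the point of $I_{s,a}(Q_n)$ nearest to $Q^*(s,a)$. By rectangularity, a single parameter $\theta_n$ satisfies $Q_{n+1}=T_{\theta_n}Q_n$. Linear programming finds it.

Put $Q^\circ=Q^*_{\theta^*}$. We claim that for all $n$,
\begin{equation}\label{eq:ind}
\|Q_n-Q^\circ\|\le D^*,\qquad\|Q_n-Q^*\|\le(1+\gamma)D^*.
\end{equation}
The case $n=0$ is Lemma~\ref{lem:basic}(iii). Assume (\ref{eq:ind}) for $n$ and fix $(s,a)$. The number $u=(T_{\theta^*}Q_n)(s,a)$ belongs to $I_{s,a}(Q_n)$, so $Q_{n+1}(s,a)$ lies between $u$ and $Q^*(s,a)$. These two numbers are within $\gamma D^*$ and $D^*$ of $Q^\circ(s,a)$, respectively. Both inequalities follow for $n+1$.

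The endpoints of $I_{s,a}(Q)$ are $\gamma$-Lipschitz in $Q$, and the update takes the median of these endpoints and $Q^*(s,a)$. The update is therefore a $\gamma$-contraction, and $\|Q_{n+1}-Q_n\|\le\gamma^n(1+\gamma)D^*$. Since $T_{\theta_n}$ is also a $\gamma$-contraction,
\[
\|Q^*_{\theta_n}-Q_{n+1}\|\le\frac{\gamma}{1-\gamma}\|Q_{n+1}-Q_n\|\le\gamma^{n+1}\kappa D^*.
\]
Combining this with (\ref{eq:ind}) and Lemma~\ref{lem:basic}(iii) gives
\[
\Reg(\theta_n)\le2\kappa\Big(1+\frac{\gamma^{n+1}}{1-\gamma}\Big)D^*.
\]
A number of iterations depending only on $\gamma$ and $\varepsilon$ suffices.
\end{proof}

\section{Lower Bounds for Calibration}\label{sec:low}
A \emph{rainbow $q$-coloring} of a hypergraph $(U,E)$ is a map $U\to[q]$ under which every edge contains all $q$ colors. We use the following result, in the form stated in \cite[Sec.~1.1]{abp}.

\begin{lemma}[Guruswami and Lee \cite{gl}]\label{lem:gl}
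For all fixed integers $q,r\ge2$, it is NP-hard to distinguish the following cases for a $2q$-uniform hypergraph.
\begin{itemize}
\item YES: there is a rainbow $q$-coloring.
\item NO: every coloring with at most $r$ colors has a monochromatic edge.
\end{itemize}
\end{lemma}

Each reduction below runs in polynomial time and produces a family with $D^*\le1$ in the YES case. In the NO case, every member of the family is poor.

\subsection{The DT-BSM of Support Families}
\begin{lemma}\label{lem:supp}
Fix $\varepsilon>0$. For support families with one action and a deterministic real MDP, it is NP-hard to distinguish $D^*\le1$ from $D^*\ge\kappa-\varepsilon$.
\end{lemma}

The real system will output a stored word after a delay. During that delay, the twin must erase and rewrite the word one letter at a time. It can pass on an erased letter only through its choice of a vertex in a hyperedge. A rainbow coloring makes this possible. In the NO case, we nest monochromatic edges to obtain a state from which each erased letter is almost always lost.

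\begin{proof}
Choose integers $L,g\ge2$ such that
\begin{equation}\label{eq:Lg}
1+2(1-1/g)\sum_{j=1}^{L-1}\gamma^j\ge\kappa-\varepsilon.
\end{equation}
Set $q_L=1$ and $q_k=g\prod_{j>k}q_j$ for $1\le k<L$. Apply Lemma~\ref{lem:gl} with $q=r=q_1$, which is the largest $q_k$.

\textit{Output states.} A \emph{word} is a tuple $w=(w_1,\dots,w_L)$ with $w_j\in[q_j]\cup\{\square\}$, where $\square$ is a blank. Number the pairs $(j,i)$, with $j\in[L]$ and $i\in[q_j]$, by consecutive times $\tau(j,i)=0,1,\dots$. For each word $w$, create a deterministic path that starts at a state $o_0(w)$ and has reward
\[
\gamma^{-j-\tau(j,i)}\,\mathbf 1\{w_j=i\}
\]
at time $\tau(j,i)$. The path then enters an absorbing state of reward $0$. Add delay states $o_k(w)$ for $1\le k<L$, where $o_k(w)$ has reward $0$ and moves to $o_{k-1}(w)$. At all these states, the real successor is the only allowed successor.

Consider the discounted absolute reward difference between the paths of two words. Position $j$ contributes $0$ if the entries agree, $\gamma^{-j}$ if exactly one is blank, and $2\gamma^{-j}$ otherwise.

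\textit{Choice states.} Define sets $\mathcal X_1,\dots,\mathcal X_L$ whose elements are labelled by vertices. Let $\mathcal X_1=U$, with each vertex as its own label. The set $\mathcal X_{k+1}$ consists of all pairs $(v,\mathcal C)$, where $v\in U$ and $\mathcal C$ is a set of $2q$ elements of $\mathcal X_k$ whose labels form an edge. The label of this pair is $v$, and its \emph{children} are the elements of $\mathcal C$.

A choice state of level $k$ is a pair $(x,w)$, where $x\in\mathcal X_k$ and $w$ is blank exactly at position $k$. Its reward is $0$ and its real successor is $o_{k-1}(w)$. For $i\in[q_k]$, obtain $w^i$ from $w$ by writing $i$ at position $k$ and, if $k\ge2$, blanking position $k-1$. The allowed successors of $(x,w)$ are
\begin{itemize}
\item all $(y,w^i)$ with $y$ a child of $x$ and $i\in[q_k]$, if $k\ge2$;
\item all $o_0(w^i)$ with $i\in[q_1]$, if $k=1$.
\end{itemize}
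We have $|\mathcal X_{k+1}|\le|U||\mathcal X_k|^{2q}$, and $L$ and $q$ are constants. The instance therefore has polynomial size.

Start both systems at a choice state $s=(x,w)$ of level $k$. After $k$ steps of zero reward, the real system is at $o_0(w)$. The twin is at $o_0(Z)$ for a random word $Z$ that has no blanks and agrees with $w$ at positions above $k$. By (\ref{eq:path}),
\begin{equation}\label{eq:word}
\bar d_\theta(s,s)=1+2\sum_{j<k}\gamma^{k-j}\Pr\{Z_j\ne w_j\}.
\end{equation}
All other diagonal entries of $\bar d_\theta$ are zero.

\textit{YES case.} By merging colors, obtain a rainbow $q_k$-coloring $\chi_k$ for each $k$. Apply it to elements of $\mathcal X_k$ through their labels. At $(x,w)$, let the twin write $\chi_k(x)$. If $k\ge2$, let it select a child $y$ with $\chi_{k-1}(y)=w_{k-1}$, which exists by the rainbow property. The next state then rewrites the erased letter correctly. Hence $Z_j=w_j$ for all $j<k$, and $D(\theta)=1$.

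\textit{NO case.} Fix any $\theta$. We construct letters $t_1,\dots,t_{L-1}$ and, for each $k$ and $v\in U$, an element $x_k(v)\in\mathcal X_k$ with label $v$. Call a choice state $(x_k(v),w)$ \emph{marked} if $w_j=t_j$ for all $j<k$. We maintain the following property: from every marked state of level $k$,
\begin{equation}\label{eq:marked}
\Pr\{Z_j=t_j\}\le1/g\quad\text{for all }j<k.
\end{equation}
For $k=1$, take $x_1(v)=v$. There is nothing to check.

Suppose level $k<L$ has been constructed. For each $v$, there are $\prod_{j>k}q_j=q_k/g$ marked states with first component $x_k(v)$. Each of them writes a random letter from $[q_k]$. Sum these distributions over the $q_k/g$ states. Some letter $c(v)$ has total mass at most $1/g$, so each of these states writes $c(v)$ with probability at most $1/g$.

The map $c$ uses at most $r$ colors, so it is constant on some edge $e$. Let $t_k$ be its value on $e$, and define
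\[
x_{k+1}(v)=\big(v,\{x_k(u):u\in e\}\big)\quad\text{for all }v\in U.
\]
Every allowed successor of a marked state of level $k+1$ is a marked state $(x_k(u),w')$ with $u\in e$. This gives (\ref{eq:marked}) for $j<k$ by induction. The letter written at that successor is $Z_k$, so the choice of $c(u)=t_k$ gives (\ref{eq:marked}) for $j=k$.

At a marked state of level $L$, (\ref{eq:Lg})--(\ref{eq:marked}) yield $D(\theta)\ge\kappa-\varepsilon$.
\end{proof}

\subsection{Regret in General Families}
Shared parameters allow errors of the same sign to recur at every step, so that they accumulate in the action values.

\begin{lemma}\label{lem:tied}
Fix an integer $q\ge2$. It is NP-hard to distinguish families with $D^*\le1$ from families in which every optimal policy of every twin has real regret at least $(1-1/q)\,2\kappa/(1-\gamma)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:gl} with $r=q$. Let $\Sigma_e$ be the set of surjections from the edge $e$ onto $[q]$. A parameter $\theta$ consists of a distribution $p_v$ on $[q]$ for each vertex and a distribution $p_e$ on $\Sigma_e$ for each edge. We require the marginal of $p_e$ at each $v\in e$ to equal $p_v$. These constraints are linear, and the uniform distributions satisfy them.

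The actions are $a\in\{0,1\}$. Put $\sigma_a=2a-1$ and $c=(1-1/q)\,2\kappa$. The states are $o$, a state $s_e$ for each edge, and states $(e,\sigma,f)$ for $\sigma\in\{\pm1\}$ and $f\in\Sigma_e$.

In the real MDP, $o$ and all $s_e$ are absorbing with reward $-ca$. The state $(e,\sigma,f)$ has reward $-ca+\sigma$ and moves to $o$. The twin agrees with the real MDP at $o$. Elsewhere it draws a fresh $f'\sim p_e$ and behaves as follows.
\begin{itemize}
\item At $s_e$, it pays $-ca+\sigma_a$ and moves to $(e,\sigma_a,f')$.
\item At $(e,\sigma,f)$, it pays $-ca+2\sigma(1-p_e(f))$ and moves to $(e,\sigma,f')$.
\end{itemize}
These rewards and transition probabilities are affine in $\theta$.

\textit{YES case.} Use the point masses given by a rainbow coloring. The twin is then deterministic. From any state, both systems pay $-ca$ at all times after the first step. Their first rewards differ by at most $1$. Hence $D(\theta)\le1$.

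\textit{NO case.} Fix $\theta$, and color each vertex $v$ by a least likely color under $p_v$. Some edge $e$ is monochromatic, say with color $i$. Every $f\in\Sigma_e$ assigns $i$ to some $v\in e$, so $p_e(f)\le p_v(i)\le1/q$. Consequently $\alpha=\sum_fp_e(f)^2\le1/q$.

At the states $(e,\sigma,f)$, transitions do not depend on the action, so action $0$ is optimal. Its mean reward under $f\sim p_e$ is $2\sigma(1-\alpha)$. Therefore
\begin{equation}
Q_\theta^*(s_e,a)=-ca+\sigma_a\big(1+(\kappa-1)(1-\alpha)\big).
\end{equation}
Since $1+(\kappa-1)(1-\alpha)>(1-1/q)\kappa=c/2$, every optimal policy of the twin plays action $1$ at $s_e$. In the real MDP it stays at $s_e$ and earns $-c/(1-\gamma)$, whereas $V^*(s_e)=0$.
\end{proof}

In this reduction, neither $q$ nor the number of states depends on $\gamma$. Lemma~\ref{lem:tied} therefore also holds when $\gamma$ is part of the input and tends to $1$.

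\subsection{Regret in Rectangular Families}
\begin{lemma}\label{lem:rectlow}
Fix $\varepsilon>0$. It is NP-hard to distinguish rectangular families with $D^*\le1$ from those in which every optimal policy of every twin has real regret at least $2\kappa-\varepsilon$.
\end{lemma}
\begin{proof}
Choose $r\ge2$ such that $\xi=2/r\le(1-\gamma)\varepsilon$, and apply Lemma~\ref{lem:gl} with $q=2$. The states are $o$, $h$, a state $z_v$ for each vertex, and a state $s_e$ for each edge. The actions are $a\in\{0,1\}$. With $B=1+1/\gamma$, the real rewards are $R(x,a)=\beta(x)+\xi a$, where
\[
\beta(o)=\beta(s_e)=0,\qquad\beta(z_v)=B,\qquad\beta(h)=2B.
\]
In the real MDP, action $0$ always leads to $h$. Action $1$ leads to $o$, except that at $s_e$ it stays at $s_e$.

The family differs from the real MDP in two ways. Each reward at a state $z_v$ can be any number within $1$ of the real reward. Each transition distribution at $s_e$ is chosen from the distributions on $\{z_v:v\in e\}$. All these choices are independent.

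\textit{YES case.} Let $\chi:U\to\{\pm1\}$ be a rainbow coloring, and add $\chi(v)$ to both rewards at $z_v$. At $s_e$, send action $0$ to some $z_v$ with $\chi(v)=1$, and action $1$ to some $z_v$ with $\chi(v)=-1$. Fix any action sequence. From $z_v$, the real and twin rewards differ only at time $0$, by $1$. From $s_e$, they differ only at time $1$, by $B-1=1/\gamma$. From $o$ and $h$, they agree. Thus $D(\theta)=1$.

\textit{NO case.} Fix $\theta$. The real value $V^*(z_v)$ does not depend on $v$, and $V_\theta^*(z_v)$ is within $1$ of it. Divide this range into $r$ intervals of length $\xi$, and color $v$ by the interval containing $V_\theta^*(z_v)$. On a monochromatic edge $e$,
\[
Q_\theta^*(s_e,1)-Q_\theta^*(s_e,0)\ge\xi-\gamma\xi>0.
\]
Every optimal policy of the twin therefore plays action $1$ at $s_e$, and has real value $\xi/(1-\gamma)$ there. Always playing action $0$ has real value $2B\gamma/(1-\gamma)=2\kappa$. The regret is at least $2\kappa-\varepsilon$.
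\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Lemmas~\ref{lem:lp}--\ref{lem:rect} and (\ref{eq:tao}).

For the last two rows of Table~\ref{tab}, suppose an algorithm has factor $C-\varepsilon$. Apply Lemma~\ref{lem:supp}, \ref{lem:tied}, or \ref{lem:rectlow}, with constants that make the bound in the NO case at least $C-\varepsilon/2$. Run the algorithm. Then compute $D$ for its output, or the real regret of one optimal policy of its output. This takes polynomial time. The result is at most $C-\varepsilon$ in the YES case and at least $C-\varepsilon/2$ in the NO case, so $\mathrm P=\mathrm{NP}$.

For the first row, a family with one member suffices. Let $s$ and $o$ be absorbing real states with reward $-ca$, where $a\in\{0,1\}$ and $0<c<2$. The twin agrees at $o$, while at $s$ it pays $-ca+2a-1$ and moves to $o$. Then $D^*=1$, which excludes metric factors below $1$. The twin plays action $1$ at $s$, with real regret $c/(1-\gamma)$. Let $c$ tend to $2$.
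\end{proof}

\section{Conclusion}\label{sec:con}
We have determined the exact cost of calibrating a DT in polynomial time, relative to the best DT-BSM in the family. The metric can be approximated within $(1+\gamma)/(1-\gamma)$, and no better unless $\mathrm P=\mathrm{NP}$. Whether this loss reaches the deployed policy depends on the family. The regret factor is linear in the horizon when the parameters are few or unshared, and quadratic in general. Local minima carry no finite guarantee once $\gamma\ge1/3$.

These are worst-case statements, and the algorithms use the affine dependence on the parameters. The degree of the reduction in Lemma~\ref{lem:supp} grows with the horizon. We leave open the metric threshold for support families whose horizon grows with the number of states.

\section*{Appendix\\Proof of Lemma~\ref{lem:basic}}
(i) The operator $F_\theta$ is monotone and satisfies $F_\theta(d+u)=F_\theta(d)+\gamma u$ for constants $u$. Hence $d'=d+c/(1-\gamma)$ satisfies $F_\theta(d')\le d'$. Iterating gives $\bar d_\theta\le d'$.

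(ii) The BSM on the disjoint union of the real MDP and the twin is a pseudometric \cite{ferns04,ferns11}. By uniqueness of fixed points, its real--real block is $b$ and its real--twin block is $\bar d_\theta$. The triangle inequality gives $|\bar d_\theta(x,y)-b(x,y)|\le\bar d_\theta(y,y)$.

(iii) By \cite[Corollary~1]{tao}, $|V^*(x)-V_\theta^*(y)|\le\bar d_\theta(x,y)$. Averaging over an optimal coupling of the two transition distributions at $(s,a)$ gives $|Q^*(s,a)-Q_\theta^*(s,a)|\le\bar d_\theta(s,s)$. The second claim is the greedy-policy bound of \cite{singh}. If $a$ maximizes $Q_\theta^*(s,\cdot)$, then $V^*(s)-Q^*(s,a)\le2\|Q_\theta^*-Q^*\|$. The regret is the expected discounted sum of these gaps along the real trajectory.

(iv) We argue as in \cite{chen}. Fix maximizing actions and optimal vertex couplings at the fixed point. Then (\ref{eq:F}) becomes a nonsingular linear system whose coefficients have polynomial bit length. The entries of the fixed point are therefore rationals of polynomial bit length. Each application of (\ref{eq:F}) requires polynomially many linear programs. Since $\gamma$ is fixed, polynomially many iterations at polynomial precision come close enough to recover each entry by continued fractions. \hfill$\square$

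\begin{thebibliography}{99}
\footnotesize
\bibitem{tao} Z.~Tao, W.~Xu, and X.~You, ``Provable performance bounds for digital twin-driven deep reinforcement learning in wireless networks: A novel digital-twin bisimulation metric,'' arXiv:2502.17983, 2025.
\bibitem{ferns04} N.~Ferns, P.~Panangaden, and D.~Precup, ``Metrics for finite Markov decision processes,'' in \emph{Proc. UAI}, 2004.
\bibitem{gbsm} Z.~Tao, W.~Xu, and X.~You, ``A generalized bisimulation metric of state similarity between Markov decision processes: From theoretical propositions to applications,'' in \emph{Proc. NeurIPS}, 2025, arXiv:2509.18714.
\bibitem{ferns11} N.~Ferns, P.~Panangaden, and D.~Precup, ``Bisimulation metrics for continuous Markov decision processes,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{bacci} G.~Bacci, G.~Bacci, K.~G. Larsen, and R.~Mardare, ``On the metric-based approximate minimization of Markov chains,'' arXiv:1806.00528, 2018.
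\bibitem{kt20} S.~Kiefer and Q.~Tang, ``Comparing labelled Markov decision processes,'' in \emph{Proc. FSTTCS}, 2020.
\bibitem{kt24} S.~Kiefer and Q.~Tang, ``Minimising the probabilistic bisimilarity distance,'' in \emph{Proc. CONCUR}, 2024, arXiv:2406.19830.
\bibitem{calo} S.~Calo, A.~Zhang, J.~Segovia-Aguas, and A.~Jonsson, ``Differentiating bisimulation metrics: A framework for parametric Markov chain fitting via bicausal optimal transport,'' arXiv:2609.37239, 2026.
\bibitem{farahmand} A.-m.~Farahmand, ``Iterative value-aware model learning,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{grimm} C.~Grimm, A.~Barreto, S.~Singh, and D.~Silver, ``The value equivalence principle for model-based reinforcement learning,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{givan} R.~Givan, S.~Leach, and T.~Dean, ``Bounded-parameter Markov decision processes,'' \emph{Artif. Intell.}, vol.~122, 2000.
\bibitem{wiesemann} W.~Wiesemann, D.~Kuhn, and B.~Rustem, ``Robust Markov decision processes,'' \emph{Math. Oper. Res.}, vol.~38, 2013.
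\bibitem{gl} V.~Guruswami and E.~Lee, ``Strong inapproximability results on balanced rainbow-colorable hypergraphs,'' in \emph{Proc. SODA}, 2015.
\bibitem{ak} B.~Awerbuch and R.~Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol.~74, 2008.
\bibitem{abp} P.~Austrin, A.~Bhangale, and A.~Potukuchi, ``Improved inapproximability of rainbow coloring,'' arXiv:1810.02784, 2018.
\bibitem{singh} S.~P. Singh and R.~C. Yee, ``An upper bound on the loss from approximate optimal-value functions,'' \emph{Mach. Learn.}, vol.~16, 1994.
\bibitem{chen} D.~Chen, F.~van Breugel, and J.~Worrell, ``On the complexity of computing probabilistic bisimilarity,'' in \emph{Proc. FoSSaCS}, 2012.
\end{thebibliography}
\end{document}
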